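# The price of greedy maximization in continuous action fitted Q-iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fitted Q-iteration on a single trajectory of length $N$, with $d$-dimensional actions and a ball of a reproducing kernel Hilbert space as the function set. Antos, Munos and Szepesvári replaced the greedy step of this algorithm by a policy search, arguing that the greedy version might overfit the reused data. We ask how much this replacement gains. Suppose that the kernel eigenvalues decay as $i^{-b}$, and that errors extrapolate from logged actions to all actions with Hölder exponent $\alpha$. With a suitable policy set, policy search has loss $N^{-\alpha b/(2+2b)}$, up to logarithms. The greedy version keeps this rate for $d\le N^{1/(1+b)}$. Beyond that dimension it can be polynomially slower, although it always converges at a rate independent of $d$. Our bounds match up to logarithms when $\alpha\le\max(1/b,1-1/b)$. In particular, for general bounded kernels, greedy maximization lowers the worst-case exponent from $\alpha/4$ to exactly $\alpha^2/4$.

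## 1 Introduction

Fitted Q-iteration (FQI) [1] solves a sequence of regression problems on one batch of transitions. The targets of each problem are computed by maximizing the previous solution over the actions, so they depend on the data to which they are fitted.

Antos, Munos and Szepesvári [2] observed that this dependence is a concern when actions are continuous. A function set of finite pseudo-dimension can have maxima over actions that form an unlearnable class. They therefore replaced pointwise maximization by a search in a restricted set of policies, which we call the actor. Their example concerns a class of functions, however, and leaves open whether the algorithm ever reaches the bad members of that class. We ask what the greedy algorithm actually loses, and from which action dimension onwards.

With finitely many actions, reusing a sample and drawing new ones lead to comparable bounds [3]. For continuous actions, Haußmann, Çelikok and Kandemir [4] obtain minimax rates in fixed dimension with a fresh batch in each round, and treat a reused batch by uniform convergence. Long and Han [5] bound the error of kernel FQI with a simulator through a modulus that measures extrapolation away from the data. Lin, Miao and Zhang [6] allow reused data and infinite-dimensional actions under a Hölder modulus. They keep the actor and assume a bound on the covering numbers of the targets. For kernel critics they obtain the exponent $\alpha/4$ when the logarithms of these numbers are polylogarithmic. None of these results determines the rate of the greedy algorithm in high action dimension, or shows that an actor improves it.

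We prove an upper bound for the greedy algorithm that assumes nothing about the capacity of the maxima. It holds even where uniform convergence provably fails. We then construct problems on which this bound is attained, while the algorithm of [2] is polynomially better.

The construction borrows two ideas from stochastic convex optimization: exponentially many nearly orthogonal directions [7], and iterates that record the training sample [8, 9]. It also uses the classical instability of least-squares value iteration under extrapolation [10]. The difficulty is to combine these while the function set stays closed under Bellman updates and the data keep their coverage.

## 2 Preliminaries

We follow the notation of [2] and disregard questions of measurability. The MDP has state space $\mathcal X$, compact action space $\mathcal A\subset[0,1]^d$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Rewards lie in $[-1,1]$ and have mean $r(x,a)$. For a policy $\pi:\mathcal X\to\mathcal A$, write
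$$(EQ)(x)=\max_aQ(x,a),\qquad (E^\pi Q)(x)=Q(x,\pi(x)),\qquad T^\pi Q=r+\gamma PE^\pi Q .$$
The value function of $\pi$ is $V^\pi$, and the optimal value functions are $V^*$ and $Q^*$.

The data are $(X_t,A_t,R_t,X_{t+1})_{t\le N}$, $N\ge3$, from one trajectory of a stationary stochastic policy. The laws of $X_t$ and $(X_t,A_t)$ are $\nu$ and $\mu$. The corresponding $L^2$ norms are $\|\cdot\|_\nu$ and $\|\cdot\|_\mu$.

Let $\mathcal H$ be a separable Hilbert space with unit ball $B$, and let $\phi:\mathcal X\times\mathcal A\to B$. Put
$$Q_w=\langle w,\phi\rangle,\qquad \mathcal F=\{Q_w:w\in B\},\qquad \rho_x(w)=\max_a|Q_w(x,a)| .$$
Each $\rho_x$ is a seminorm, and $|EQ_w(x)-EQ_{w'}(x)|\le\rho_x(w-w')\le\|w-w'\|$. We write $\phi_t=\phi(X_t,A_t)$ and $\Sigma=\mathbb E[\phi_t\otimes\phi_t]$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\sigma_2\ge\cdots$.

Constants $c,C>0$ may depend on $\gamma$ and on the parameters of the assumptions below, but not on $N$, $d$ or the number of iterations. The symbol $\Lambda$ stands for a factor of the form $C(\log N)^C$.

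## 3 Fitted Q-iteration with and without an actor

Start from $w_0=0$ and write $Q_k=Q_{w_k}$. Given a policy $\hat\pi_k$, let $w_{k+1}$ be the element of smallest norm in
$$\operatorname*{argmin}_{w\in B}\ \sum_{t=1}^N\Big(Q_w(X_t,A_t)-R_t-\gamma Q_k\big(X_{t+1},\hat\pi_k(X_{t+1})\big)\Big)^2. \tag{1}$$
This is the usual kernel solution, and it lies in $U=\operatorname{span}(\phi_1,\dots,\phi_N)$. We compare three algorithms.

- **Greedy FQI** takes $\hat\pi_k$ greedy with respect to $Q_k$.
- **Fresh FQI** does the same, but receives an independent trajectory for each regression.
- **Actor FQI** takes $\hat\pi_k\in\operatorname{argmax}_{\pi\in\Pi}\sum_tQ_k(X_t,\pi(X_t))$ for a given policy set $\Pi$.

The first and third are the algorithms discussed in [2], without the inverse-density weights. In all our lower bounds the logged actions are uniform, so the weights would change nothing. The loss after $K$ iterations is
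$$\mathcal L_K=\int (V^*-V^{\hat\pi_K})\,d\nu .$$

An analysis by uniform convergence would apply to every minimizer in (1). The next proposition shows that no such analysis can give a bound independent of $d$. The exponents $\alpha$ and $b$ are defined in Section 4.2.

**Proposition 3.1.** *Let $\alpha b<1$. For all large $N$ and all $d\ge N\log^2N$, there is a problem satisfying Assumptions A1–A5, with constants independent of $N$ and $d$, that has the following property. With probability at least $1/2$, some choice of exact minimizers in (1), with greedy $\hat\pi_k$, gives $\mathcal L_K\ge c$ for every $K\ge2$.*

The minimum-norm solution behaves much better, as we show next.

## 4 The main theoretical results

### 4.1 Outline of the analysis

For $h\in\mathcal H$ write $h_t=\langle h,\phi_t\rangle$. We start from an offset inequality of the kind used in [11].

**Lemma 4.1.** *Suppose that $T^{\hat\pi_k}Q_k=Q_{\theta_k}$ with $\theta_k\in B$. Let $h=w_{k+1}-\theta_k$, and let $\zeta_t$ be the $t$-th target in (1) minus $Q_{\theta_k}(X_t,A_t)$. Then*
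$$\sum_th_t^2\le\sum_t(2h_t\zeta_t-h_t^2).$$

*Proof.* First-order optimality of $w_{k+1}$ on the convex set $B$ gives $\sum_th_t(h_t-\zeta_t)\le0$. ∎

The noise $\zeta_t$ depends on $w_k$, but we only need to control it for $w_k\in U$. On a subspace of dimension at most $N$, the extrapolation assumption limits the Gaussian width of the seminorms $\rho_x$. The dual Sudakov inequality turns this width into covering numbers. Thus coverage of the actions also provides capacity control.

For the lower bound we make the iteration overfit in three stages. The first regression records which states were visited. Later regressions translate this record into a codeword and amplify it. Maximization then uses the codeword to give high values to the recorded states, and these values bias a coefficient on which a decision depends.

### 4.2 Assumptions

#### 4.2.1 Assumptions on the training data

**Assumption A1** (Sample path) The chain $(X_t)$ is stationary, and its $\beta$-mixing coefficients satisfy $\beta_j\le\bar\beta\exp(-c_\beta j^\kappa)$ for some $\bar\beta,c_\beta,\kappa>0$.

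#### 4.2.2 Assumptions on the MDP

**Assumption A2** (Concentrability) After $j$ steps from $\nu$ under any sequence of policies, the law of the state is at most $c(j)\nu$, where $\sum_{j\ge0}(j+1)\gamma^jc(j)\le C_\nu$.

#### 4.2.3 Assumptions on the function set

**Assumption A3** (Features) We have $\|\phi(x,a)-\phi(x,a')\|\le L_{\mathcal A}\|a-a'\|_1$, and $\sigma_i\le C_\sigma i^{-b}$ for some $b\ge1$.

Since $\operatorname{tr}\Sigma\le1$, the eigenvalue condition always holds with $b=1$.

**Assumption A4** (Closure) Greedy policies $\pi_w$ for $Q_w$, $w\in B$, can be chosen so that $T^{\pi_w}\mathcal F\subset\mathcal F$ for every $w\in B$.

This says that the one-step Bellman error of [2] vanishes for these policies.

**Assumption A5** (Extrapolation) For some $\alpha\in(0,1]$ and $L>0$, every $w\in\mathcal H$ satisfies
$$\|\rho_\cdot(w)\|_\nu\le L\,\|Q_w\|_\mu^\alpha\,\|w\|^{1-\alpha}.$$

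The analysis in [2] derives an inequality of this kind from Lipschitzness, with $\alpha=1/(d+1)$. As in [5, 6], we treat the quality of extrapolation as a separate parameter, because it can remain good in high dimension.

Define
$$\chi(s)=\min\Big\{\frac s2,\frac s{1+s}\Big\},\qquad \varepsilon_N=N^{-b/(1+b)},\qquad \Xi_{N,d}=\min\Big\{\frac dN,\ N^{-\chi(\alpha b)}\Big\},$$
and recall from [2] the actor's approximation error
$$e^*(\mathcal F,\Pi)=\sup_{Q\in\mathcal F}\inf_{\pi\in\Pi}\nu(EQ-E^\pi Q).$$

**Theorem 4.2** (Upper bounds)**.** *Under Assumptions A1–A5, the following hold for every $K\ge1$.*

1. *Greedy FQI satisfies $\ \mathbb E\mathcal L_K\le\Lambda(\varepsilon_N+\Xi_{N,d})^{\alpha/2}+C\gamma^K$.*
2. *Fresh FQI satisfies $\ \mathbb E\mathcal L_K\le\Lambda\varepsilon_N^{\alpha/2}+C\gamma^K$.*
3. *Actor FQI with a finite set $\Pi\subset\{\pi_w:w\in B\}$ satisfies*
$$\mathbb E\mathcal L_K\le\Lambda\Big(\varepsilon_N+\frac{\log|\Pi|}N\Big)^{\alpha/2}+Ce^*(\mathcal F,\Pi)+C\gamma^K .$$
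*For some such $\Pi$, independent of the data, this is at most $\Lambda\varepsilon_N^{\alpha/2}+C\gamma^K$.*

**Theorem 4.3** (Lower bounds)**.** *Fix $\gamma$, $\alpha$, $b$ and $c_0>0$. There are values of the other constants in A1–A5, and $c>0$, such that the following hold for all large $N$ and all $d\ge N^{1/(1+b)}$.*

1. *Every method that maps the data to a stationary policy has expected loss at least $c\,\varepsilon_N^{\alpha/2}$ on some problem satisfying A1–A5.*
2. *If $\alpha\le\max(1/b,1-1/b)$, there is a problem satisfying A1–A5 on which, with probability at least $1/2$, Greedy FQI has*
$$\mathcal L_K\ge c\,\big(\Xi_{N,d}/\log^2N\big)^{\alpha/2}\qquad\text{for every }K\ge c_0\log N .$$

The condition in part 2 covers every $b$ when $\alpha\le1/2$, and every $\alpha$ when $b=1$. For $b=1$ and enough iterations, the losses are as follows, up to logarithms. The last two rows are sharp in the worst case.

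| Action dimension | Greedy FQI | Fresh or Actor FQI |
|---|---|---|
| $d\le N^{1/2}$ | at most $N^{-\alpha/4}$ | at most $N^{-\alpha/4}$ |
| $N^{1/2}\le d\le N^{1-\alpha/2}$ | $(d/N)^{\alpha/2}$ | $N^{-\alpha/4}$ |
| $d\ge N^{1-\alpha/2}$ | $N^{-\alpha^2/4}$ | $N^{-\alpha/4}$ |

Since $K=O(\log N)$ iterations suffice, the additional data used by Fresh FQI account for only a logarithmic factor.

## 5 Discussion

The actor proposed in [2] can improve the exponent of the learning rate. It starts to matter when the action dimension exceeds $N^{1/(1+b)}$, the effective dimension of the kernel regression. Even then, Greedy FQI keeps converging. The Lipschitz condition is used only for the term $d/N$, so the other bound extends to arbitrary action spaces. For $\alpha=1$, greedy maximization costs at most logarithmic factors in the worst-case rate.

The quantity $N^{-\chi(s)}$ is the classical bound on the squared error of least squares over a class with entropy exponent $2/s$ [12]. In high action dimension, Greedy FQI therefore behaves as if the decay exponent $b$ had been replaced by $\alpha b$.

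The results have limits. We do not know the exact rate for $\max(1/b,1-1/b)<\alpha<1$. The hard problems depend on $N$, and their analysis uses exact least-squares solutions. They have concentrability $c(j)=1$, but their transition densities are not bounded uniformly in $N$. Bounded densities, or a ridge penalty in place of the norm constraint, may lead to different exponents. Finally, the policy set in Theorem 4.2 is large and depends on $\Sigma$, and we make no computational claim about it.

## A Standard tools

Below, $g$ is a standard Gaussian vector in a finite-dimensional Euclidean space, $p$ is a seminorm on that space, and the $\epsilon_t$ are independent uniform signs.

**(T1)** *Dual Sudakov inequality* [13, Section 3.3]. The unit ball can be covered by at most $\exp(C(\mathbb Ep(g)/\delta)^2)$ balls of $p$-radius $\delta$.

**(T2)** *Dudley's bound* [13, Chapter 11]. Let $\mathcal T\subset\mathbb R^n$ contain $0$ and lie in the Euclidean ball of radius $R$. Let $\mathcal N(\delta)$ be its Euclidean covering numbers. For every $\delta_0\ge0$,
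$$\Big\|\sup_{v\in\mathcal T}\langle\epsilon,v\rangle\Big\|_{L^2}\le C\delta_0\sqrt n+C\int_{\delta_0}^{R\vee\delta_0}\sqrt{\log 2\mathcal N(\delta)}\,d\delta .$$
With $\delta_0=0$, the same bound holds for $g$ in place of $\epsilon$.

**(T3)** *Random sign matrices* [14, Theorem 4.4.5]. A $J\times D$ matrix of independent uniform signs has operator norm at most $C(\sqrt J+\sqrt D+s)$ with probability at least $1-2e^{-s^2}$.

**(T4)** If a centered Gaussian vector $g'$ has covariance at most the identity, then $\mathbb Ep(g')^2\le\mathbb Ep(g)^2$. This follows by adding an independent Gaussian vector and applying Jensen's inequality.

## B Error propagation

The following is a version of the standard argument [3].

**Lemma B.1.** *With $\theta_k$ as in Lemma 4.1, put*
$$\eta_k(x)=\rho_x(w_{k+1}-\theta_k)+(EQ_{k+1}-E^{\hat\pi_{k+1}}Q_{k+1})(x).$$
*Then $\mathbb E\mathcal L_K\le2C_\nu\max_{k<K}\mathbb E\,\nu\eta_k+2\gamma^K/(1-\gamma)^2$.*

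*Proof.* Let $\bar Pf(x)=\sup_a(Pf)(x,a)$. This operator is monotone and subadditive, and A2 gives $\nu\bar P^jf\le c(j)\nu f$ for $f\ge0$. Put
$$u_k=\sup_a|Q^*-Q_k|(\cdot,a)+EQ_k-E^{\hat\pi_k}Q_k .$$
Then $|V^*-E^{\hat\pi_k}Q_k|\le u_k$, which implies $u_{k+1}\le\gamma\bar Pu_k+\eta_k$. Also $u_0\le1/(1-\gamma)$.

Since $V^*-E^{\hat\pi_K}Q^*\le2u_K$, we have $V^*-V^{\hat\pi_K}\le2\sum_{i\ge0}\gamma^i\bar P^iu_K$. Unrolling the recursion gives
$$\mathcal L_K\le2\sum_{i\ge0}\sum_{j<K}\gamma^{i+j}c(i+j)\,\nu\eta_{K-1-j}+\frac{2\gamma^K}{(1-\gamma)^2}.$$
Taking expectations finishes the proof. ∎

## C Controlling the error of the individual updates

### C.1 Reduction to random signs

Choose an integer $2\le\tau\le\Lambda$ such that $\beta_j\le N^{-3}$ for all $j\ge\tau-1$. Let $m_0=\lceil N^{1/(1+b)}\rceil$, so that $m_0/N\le2\varepsilon_N$. Let $P_m$ be the projection on the first $m$ eigenvectors of $\Sigma$, and $P_m^\perp$ the complementary projection. By A3, or by $\operatorname{tr}\Sigma\le1$ when $b=1$,
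$$\sum_{i>m}\sigma_i\le Cm^{1-b}. \tag{2}$$

We treat the three algorithms together through targets $Y_t(w,j)$, indexed by $w\in B$ and by $j$ in a finite set $\mathcal J$.

- For Greedy FQI, $\mathcal J$ is a singleton, $Y_t=R_t+\gamma EQ_w(X_{t+1})$, and $\rho_{t,j}=\rho_{X_{t+1}}$.
- For Actor FQI, $\mathcal J=\Pi$, $Y_t=R_t+\gamma E^jQ_w(X_{t+1})$, and $\rho_{t,j}(w)=|E^jQ_w(X_{t+1})|$.
- For Fresh FQI we condition on the earlier trajectories. Then $\mathcal J$ is a singleton, $Y_t=R_t+\gamma EQ_k(X_{t+1})$ for all $w$, and $\rho_{t,j}=0$.

In each case $|Y_t|\le2$ and $|Y_t(w,j)-Y_t(w',j)|\le\rho_{t,j}(w-w')$. Let
$$\zeta_t(w,j)=Y_t(w,j)-\mathbb E[Y_t(w,j)\mid X_t,A_t].$$
For each residue class $I\subset\{1,\dots,N\}$ modulo $\tau$, define
$$\Omega_I=\sup\Big\{\sum_{t\in I}\big(2h_t\zeta_t(w,j)-h_t^2\big):\ h\in2B\cap U,\ w\in B\cap U,\ j\in\mathcal J\Big\}.$$
We have $w_k\in U$ when the trajectory is reused, and projecting $h$ on $U$ does not change any $h_t$. Lemma 4.1 therefore gives
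$$\sum_{t=1}^N\langle w_{k+1}-\theta_k,\phi_t\rangle^2\le\sum_I\Omega_I. \tag{3}$$

The space $U$ depends on the whole trajectory, so we use a conditional form of blocking [15]. Fix $I$ and extend the trajectory to all integer times. Call the pairs $(X_t,A_t)$ at times in this residue class the *skeleton*. Given the skeleton, the segments
$$(R_t,X_{t+1},A_{t+1},\dots,X_{t+\tau-1},A_{t+\tau-1})$$
between consecutive skeleton times are independent, by the Markov property. Draw a conditionally independent ghost copy of each segment. Let $\bar U$ be the span of the original and ghost features at times $1,\dots,N$. Its dimension is at most $2N$.

**Lemma C.1.** *We have $\mathbb E\Omega_I\le2\mathbb E\Omega_I'+C$, where*
$$\Omega'_I=\sup\Big\{\sum_{t\in I}\big(2\epsilon_th_tY_t(w,j)-\tfrac12h_t^2\big):\ h\in2B\cap\bar U,\ w\in B\cap\bar U,\ j\in\mathcal J\Big\}.$$

*Proof.* For $t\in I$, the law of $(R_t,X_{t+1})$ given the skeleton depends only on $(X_t,A_t,X_{t+\tau})$. Its expected total variation distance from the law given $(X_t,A_t)$ is at most $2\beta_{\tau-1}$. Indeed, both of the resulting joint laws are within $\beta_{\tau-1}$ of the one in which $X_{t+\tau}$ is independent of the other variables. At a total expected cost of at most $C$, we may thus center $Y_t$ by the conditional mean of its ghost $Y'_t$.

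Apply Jensen's inequality and enlarge $U$ to $\bar U$. This leaves the expected supremum of
$$\sum_{t\in I}\big(2h_t(Y_t-Y_t')-h_t^2\big).$$
Exchanging a segment with its ghost preserves the joint law, the space $\bar U$ and all $h_t$ with $t\in I$. We may therefore multiply $Y_t-Y'_t$ by $\epsilon_t$. Splitting the supremum into an original part and a ghost part gives the claim. ∎

### C.2 Chaining

Fix $m\ge1$, and let $g$ be standard Gaussian on $P_m^\perp\bar U$. Define
$$H^2=\sum_{t\in I}\|P_m^\perp\phi_t\|^2,\qquad W_\infty=\max_j\mathbb E_g\max_{t\in I}\rho_{t,j}(g),\qquad W^2=\max_j\sum_{t\in I}\mathbb E_g\rho_{t,j}(g)^2 .$$
The next proof applies dual Sudakov estimates to sums of seminorms, as is also done in [16].

**Lemma C.2.** *Given the original and ghost data, $\mathbb E_\epsilon\Omega_I'\le Cs^2$, where*
$$s^2=\log|\mathcal J|+(m+H)\log N+\min\{W_\infty^2\log^2N,\ W\log N\}.$$

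*Proof.* Write $|h|_I^2=\sum_{t\in I}h_t^2$. Let $\mathcal T$ be the set of vectors $(h_tY_t(w,j))_{t\in I}$ with $(h,w,j)$ as in $\Omega_I'$ and $|h|_I\le s$. It contains $0$ and has radius at most $C\min(s,\sqrt N)$.

Fix $j$. Partition the pairs $(h,w)$ into at most $\exp(Cm\log N)$ cells, on each of which $P_mh$ and $P_mw$ vary by at most $1/N$. Take two pairs in one cell. The distance between their vectors in $\mathcal T$ is at most
$$C/\sqrt N+p\big(P_m^\perp(h-h'),P_m^\perp(w-w')\big),$$
where $p$ may be either of the seminorms
$$p(h,w)=2|h|_I+s\max_{t\in I}\rho_{t,j}(w),\qquad p(h,w)=2|h|_I+2\Big(\sum_{t\in I}\rho_{t,j}(w)^2\Big)^{1/2}.$$
The first choice uses $|h'|_I\le s$, and the second uses $|h_t'|\le2$.

The better choice has Gaussian mean at most $G=2H+\min(sW_\infty,2W)$. By (T1), for $\delta\ge C/\sqrt N$,
$$\log\mathcal N(\delta)\le\log|\mathcal J|+Cm\log N+CG^2/\delta^2 .$$
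By (T2), the variable $\Phi=\sup_{v\in\mathcal T}\langle\epsilon,v\rangle$ satisfies
$$\|\Phi\|_{L^2}\le C\Big(1+s\sqrt{\log|\mathcal J|+m\log N}+G\log N\Big)\le Cs^2 .$$

For unrestricted $|h|_I$, rescaling $h$ gives $\sum_{t\in I}\epsilon_th_tY_t\le\Phi\max(1,|h|_I/s)$. Maximizing over $|h|_I$ yields $\Omega_I'\le2\Phi+2\Phi^2/s^2$, which proves the lemma. ∎

### C.3 Coverage controls the Gaussian width

**Lemma C.3.** *For Greedy FQI there is $m\ge m_0$ such that $m+\mathbb EW\le\Lambda N^{1-\chi(\alpha b)}$.*

*Proof.* Consider a fixed subspace of dimension at most $D$ on which $\|Q_w\|_\mu^2\le CD^{-b}\|w\|^2$. By A5, a standard Gaussian vector $g'$ on this subspace satisfies
$$\big(\mathbb E\|\rho_\cdot(g')\|_\nu^2\big)^{1/2}\le CD^{(1-\alpha b)/2}. \tag{4}$$

*Case $\alpha b>1$.* Take $m=\lceil N^{1/(1+\alpha b)}\rceil$. Decompose $g$ along $\ker\Sigma$ and the eigenspaces with indices in $(2^im,2^{i+1}m]$, $i\ge0$. By A5 and separability, $\rho_x$ vanishes on $\ker\Sigma$ for $\nu$-almost every $x$. By (T4), each other component may be replaced by a standard Gaussian vector on its eigenspace, and these spaces do not depend on the data. Since $X_{t+1}\sim\nu$, summing (4) over $i$ gives
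$$\mathbb E\rho_{X_{t+1}}(g)^2\le Cm^{1-\alpha b}.$$
Hence $\mathbb EW\le C\sqrt{Nm^{1-\alpha b}}\le Cm$, as required.

*Case $\alpha b\le1$.* Take $m=m_0$. First consider any fixed subspace of dimension at most $2N$. The quadratic form $\|Q_w\|_\mu^2$ restricted to it has $i$-th eigenvalue at most $\sigma_i$. Grouping its eigenvectors dyadically and summing (4), we find that a standard Gaussian vector $g'$ on this subspace satisfies
$$\big(\mathbb E\|\rho_\cdot(g')\|_\nu^2\big)^{1/2}\le CN^{(1-\alpha b)/2}\log N. \tag{5}$$

For $t\in I$, let $U_t$ be spanned by those generators of $\bar U$ whose times lie outside $(t-\tau,t+\tau)$. It is a function of the trajectory outside this interval and of independent randomness. Applying the mixing bound across the two gaps, and between past and future, shows that $(X_{t+1},U_t)$ is within total variation $3N^{-3}$ of an independent pair.

Let $g'$ be standard Gaussian on $P_m^\perp U_t$. Its conditional moment $\mathbb E_{g'}\rho_{X_{t+1}}(g')^2$ never exceeds $2N$. So (5) bounds $(\mathbb E\rho_{X_{t+1}}(g')^2)^{1/2}$, up to an additive constant.

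Finally, $P_m^\perp U_t$ has codimension at most $4\tau$ in $P_m^\perp\bar U$. Because $\rho_x\le\|\cdot\|$, the remaining directions add at most $2\sqrt\tau$. Therefore
$$\mathbb EW\le C\sqrt N\big(N^{(1-\alpha b)/2}\log N+\sqrt\tau\big)\le\Lambda N^{1-\alpha b/2}.$$
The same bound holds for $m_0$, since $m_0\le2\sqrt N$. ∎

### C.4 From the empirical norm to the population norm

This step uses the effective dimension, as in [17].

**Lemma C.4.** *There is a random variable $Z$ with $\mathbb EZ\le\Lambda\varepsilon_N$ such that, for all $h\in2B$,*
$$\|Q_h\|_\mu^2\le\frac2N\sum_th_t^2+Z.$$

*Proof.* Put $\delta=\varepsilon_N$ and $\Theta_t=(\Sigma+\delta)^{-1/2}(\phi_t\otimes\phi_t-\Sigma)$. In Hilbert–Schmidt norm, $\|\Theta_t\|\le2\sqrt N$. By (2),
$$\mathbb E\|\Theta_t\|^2\le\sum_i\frac{\sigma_i}{\sigma_i+\delta}\le Cm_0 .$$
Let $\Theta=\|N^{-1}\sum_t\Theta_t\|$. Bound the covariances at lags up to $\tau$ by the variance, and the others by mixing. This gives $\mathbb E\Theta^2\le C\tau m_0/N$. By the Cauchy–Schwarz inequality,
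$$\|Q_h\|_\mu^2-\frac1N\sum_th_t^2\le2\Theta\sqrt{\|Q_h\|_\mu^2+4\delta}\le\tfrac12\|Q_h\|_\mu^2+2\delta+2\Theta^2 .$$
Take $Z=4\delta+4\Theta^2$. ∎

### C.5 Proof of Theorem 4.2

For $m\ge m_0$, (2) gives $\mathbb EH\le C\sqrt{Nm^{1-b}}\le Cm$.

For Fresh and Actor FQI, $W_\infty^2\le C\log N$. For Greedy FQI, the vectors $\pm\phi(X_{t+1},a)$, with $t\in I$ and $a\in\mathcal A$, have a $\delta$-net of size $2N(2+L_{\mathcal A}d/\delta)^d$. So (T2) gives $W_\infty^2\le Cd\log N$ when $d\le N$. When $d>N$, the minimum defining $\Xi_{N,d}$ is its second term, and this estimate is not needed.

Combine (3) with Lemmas C.1, C.2 and C.4. Use $m=m_0$ with the bounds on $W_\infty$, and the value of $m$ from Lemma C.3 with the bound on $W$. For every $k$ we obtain
$$\mathbb E\|Q_{k+1}-Q_{\theta_k}\|_\mu^2\le\Lambda\cdot\begin{cases}\varepsilon_N+\Xi_{N,d}&\text{for Greedy FQI},\\ \varepsilon_N&\text{for Fresh FQI},\\ \varepsilon_N+N^{-1}\log|\Pi|&\text{for Actor FQI}.\end{cases}$$
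By A5, $\nu\rho_\cdot(w_{k+1}-\theta_k)\le2L\|Q_{k+1}-Q_{\theta_k}\|_\mu^\alpha$. Jensen's inequality and Lemma B.1 now prove parts 1 and 2.

For the actor, empirical optimality gives
$$\nu(EQ_k-E^{\hat\pi_k}Q_k)\le e^*(\mathcal F,\Pi)+2\max_{\pi\in\Pi}\Big\|\frac1N\sum_t\phi(X_t,\pi(X_t))-\nu\phi(\cdot,\pi(\cdot))\Big\| .$$
The states in one residue class are within total variation $N^{-2}$ of an independent sample. For $n$ independent vectors in $B$, the norm of the centered sum has mean at most $\sqrt n$ and bounded differences $2$. McDiarmid's inequality and a union bound show that the last term has expectation at most $\Lambda\sqrt{\log(2|\Pi|)/N}$. This proves the inequality in part 3, which is trivial when $\log|\Pi|>N$.

To construct $\Pi$, take the policies $\pi_{w'}$ with $w'$ in a $(1/N)$-net of $P_{m_0}B$. Then $\log|\Pi|\le m_0\log(3N)$. Every $w\in B$ has a net point $w'$ with $\|Q_{w-w'}\|_\mu\le C\sqrt{\varepsilon_N}$. Since $EQ_w-E^{\pi_{w'}}Q_w\le2\rho_\cdot(w-w')$, A5 gives $e^*(\mathcal F,\Pi)\le C\varepsilon_N^{\alpha/2}$. ∎

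## D Proofs of the lower bounds

All the problems below have finitely many states, transitions that ignore the action, and logged actions uniform on $\mathcal A=[0,1]^d$. Thus $c(j)=1$. The loss of a policy is its $\nu$-average shortfall in immediate reward, divided by $1-\gamma$.

At each state we specify a *default* feature $\phi^\circ(x)\in B$, and a feature $\phi^v(x)\in B$ for each corner $v\in\{0,1\}^d$. Unspecified corners carry the default. We set
$$\phi(x,a)=\phi^\circ(x)+\sum_v(1-2\|a-v\|_1)_+\,\big(\phi^v(x)-\phi^\circ(x)\big).$$
The bumps have disjoint supports, so $\phi$ takes values in $B$ and is $4$-Lipschitz in $a$. Their total volume is $1/d!$, which is smaller than any power of $1/N$ when $d\ge N^{1/(1+b)}$ and $N$ is large.

### D.1 Proof of Theorem 4.3, part 1

We use Assouad's method. Let $D=\lfloor N^{1/(1+b)}\rfloor$. States are drawn independently, with $\nu(0)=1/2$ and $\nu(u)=1/(2D)$ for $u\in[D]$. Let $f,e_1,\dots,e_D$ be orthonormal. The default feature is $f/2$ at state $0$ and $(f+D^{(1-b)/2}e_u)/2$ at state $u$. The corners at state $0$ carry the vectors
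$$\tfrac12\Big(f+D^{-(1+\alpha b)/2}\sum_uv_ue_u\Big),\qquad v\in\{\pm1\}^D .$$
Rewards are $\pm1$ with mean $Q_\theta$, where $\theta=c_1D^{-1/2}\sum_u\xi_ue_u$, $\xi$ is uniform on $\{\pm1\}^D$, and $c_1$ is a small constant.

A1 is immediate. A3 holds because all eigenvalues but one are $O(D^{-b})$. For A5, let $\|w\|=1$ and $n=\|Q_w\|_\mu$. The $f$-coordinate of $w$ is $O(n)$, and the other coordinates have norm at most $C\min(1,D^{b/2}n)$. Hence $\|\rho_\cdot(w)\|_\nu\le Cn^\alpha$. For A4, $T^\pi Q_w$ is $r$ plus a constant, and its parameter has norm at most $c_1+\gamma(1+2D^{-\alpha b/2})\le1$.

Changing $\xi_u$ changes the default mean reward at $u$ by $c_1D^{-b/2}$. By Pinsker's inequality, it changes the law of the data in total variation by at most
$$Cc_1\sqrt{ND^{-1-b}}+N/d!\le1/2.$$
Therefore $\mathbb E|\mathbb E[\xi_u\mid\text{data}]|\le1/2$ for every $u$. At state $0$, the best reward is $c_1D^{-\alpha b/2}/2$, and any method earns at most half of this in expectation. ∎

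### D.2 A problem on which the greedy algorithm overfits

**Parameters.** For Theorem 4.3, part 2, take
$$q=\frac{\Xi_{N,d}}{\log^2N},\qquad m=\lceil qN\rceil,\qquad D=\begin{cases}N&\text{if }\alpha b\le1,\\ \lceil N^{1/(1+\alpha b)}\rceil&\text{if }\alpha b>1.\end{cases}$$
For Proposition 3.1, take $q=1/8$, $m=N$, $D=\lceil N^{2/(1-\alpha b)}\rceil$ and $c_0=1$. In both cases put
$$\bar N=\max(N,D),\quad M=\bar N^3,\quad\lambda=\sqrt{\bar ND^{-b}},\quad\lambda_0=M^{-b/2},\quad\lambda_1=\lambda_0\sqrt q/M .$$
Let $\mathcal S$ be the family of subsets of $[M]$ with at most $m$ elements, so that $|\mathcal S|\le(M+1)^m$. For large $N$, substitution gives
$$\lambda\le1,\qquad qm\log M\le CD^{1-\alpha b},\qquad m\log M=o(D),\qquad|\mathcal S|+2\le2^d, \tag{6}$$
and also $q\le1/8$ and $qN\to\infty$. The restriction on $\alpha$ in Theorem 4.3 is used only to ensure $\lambda\le1$.

Define a constant gain $\Gamma$ by $\gamma\Gamma=\exp(2(7+2b)/c_0)$. Choose constants $p,\eta,\theta_0>0$ sufficiently small in terms of $\Gamma$ and $\gamma$. Put
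$$\varsigma=\gamma p\theta_0/30,\qquad\theta_1=\gamma p\varsigma/4 .$$

**Transitions.** There are three layers, with indices $u\in[D]$ and $y\in[M]$.

- Layer 0 is a single state $\mathsf o$, which stays in place with probability $1/2$ and otherwise moves to layer 1.
- Layer 1 consists of the cells $\mathsf c_u^\pm$ and the states $\mathsf s^+,\mathsf s^-,\mathsf s^0$. On entry, each $\mathsf c_u^+$ has probability $1/(2\bar N)$, each $\mathsf c_u^-$ has probability $1/(20\bar N)$, and each of $\mathsf s^\pm$ has probability $q$. The rest, at least $1/5$, goes to $\mathsf s^0$.
- Layer 2 consists of the readers $\mathsf r_u$, the probes $\mathsf p_y^\pm$ and a state $\mathsf n$. With probability $p$, the cell $\mathsf c_u^\pm$ moves to $\mathsf r_u$, and $\mathsf s^\pm$ moves to $\mathsf p_y^\pm$ with $y$ uniform. All other transitions from layer 1 go to $\mathsf n$. Every state of layer 2 moves to $\mathsf o$.

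The layers have stationary masses $1/2$, $1/4$, $1/4$. From any state, the chain is at $\mathsf o$ two steps later with probability at least $1/4$. So A1 holds with absolute constants.

**The code.** Draw independent uniform vectors $\xi_S\in\{\pm1\}^D$, $S\in\mathcal S$. We fix a good realization at the end.

**Lemma D.1.** *With probability tending to one, every $z\in\mathbb R^D$ satisfies*
$$\frac1M\sum_y\max_{S\ni y}\langle z,\xi_S\rangle^2\le Cm\log M\,\|z\|^2. \tag{7}$$

*Proof.* Assign a maximizing set to each $y$. No set is assigned more than $m$ times. The sum is therefore at most $m$ times the sum of the $J=\lceil M/m\rceil$ largest values of $\langle z,\xi_S\rangle^2$. By (T3) and a union bound, with probability tending to one, every matrix formed by $J$ distinct members of the code has squared norm at most $C(D+J\log|\mathcal S|)$. The claim follows from $mJ\le2M$ and $D\le M$. ∎

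**Features.** The space $\mathcal H$ has orthonormal basis $f_0,f_1,f_2$, $e_\pm$, $e_*$, $(e_{u,\pm})$, $(e_y)$. Coordinates of $w$ carry the same subscripts. A feature in layer $i$ has the form $\kappa_if_i+\eta\psi$, where $\kappa_0=8^{-1/2}$ and $\kappa_1=\kappa_2=1/2$. Define
$$\bar\xi_S=\frac1{\sqrt D}\sum_u\xi_{S,u}(e_{u,+}-e_{u,-}),\qquad \ell_{S,u}=\sum_{y\in S}\Big(e_y-\frac{e_*}M\Big)-\sum_{y\notin S}e_y-\mathbb I_{\{\xi_{S,u}=-1\}}\frac{e_*}M .$$
The available vectors $\psi$ are as follows.

| State | Default | Further vectors |
|---|---|---|
| $\mathsf o$ | $0$ | $q^{\alpha/2}(e_+-e_-)$ |
| $\mathsf c_u^\pm$ | $\lambda e_{u,\pm}$ | none |
| $\mathsf s^\pm$ | $e_\pm$ | none |
| $\mathsf s^0$, $\mathsf n$ | $0$ | none |
| $\mathsf r_u$ | $-\lambda e_*/\sqrt D$ | $\lambda\Gamma(e_{u,+}-e_{u,-})+\lambda\lambda_1\ell_{S,u}$ for $S\in\mathcal S$ |
| $\mathsf p_y^+$ | $\lambda_0e_y$ | $0$, and $\bar\xi_S$ for $S\ni y$ |
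| $\mathsf p_y^-$ | $0$ | $\lambda_0e_y$, and $\bar\xi_S$ for $S\ni y$ |

Every listed vector, including the default, is placed at some corner. This is possible by (6). We use identical corner assignments at $\mathsf p_y^+$ and $\mathsf p_y^-$. Since $\lambda_1\|\ell_{S,u}\|\le D^{-1/2}$, all the vectors $\psi$ have norm at most $3\Gamma$. The features lie in $B$ once $\eta\le1/(6\Gamma)$.

Rewards are deterministic and equal to $Q_\theta$, with
$$\theta=\theta_0\Big(e_*+\frac1M\sum_ye_y\Big)+\theta_1e_- .$$
At $\mathsf o$ the default has reward $0$, and the further vector has reward $-\eta\theta_1q^{\alpha/2}$. Consequently,
$$w_+>w_-\quad\Longrightarrow\quad\text{every greedy policy for }Q_w\text{ has loss at least }cq^{\alpha/2}. \tag{8}$$
We write $v_i=\kappa_i\langle w,f_i\rangle$ and $z_u=w_{u,+}-w_{u,-}$.

### D.3 Verifying the assumptions

**Lemma D.2.** *If (7) holds, the problem satisfies A3, A4 and A5 with constants independent of $N$ and $d$.*

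*Proof. A3.* On the span of the $e_{u,\pm}$ and the $e_y$, which has codimension $6$,
$$\|Q_w\|_\mu^2\le D^{-b}\sum w_{u,\pm}^2+M^{-b}\sum w_y^2+\|w\|^2/d!.$$
Thus $\sigma_i\le2D^{-b}$ for $i>6$, and $\sigma_i\le2M^{-b}$ for $i>2D+6$. As $\dim\mathcal H=M+2D+6$, it follows that $\sigma_i\le Ci^{-b}$.

*A4.* Let $\pi_w$ choose the first maximizing corner in a fixed order. Any such policy $\pi$ uses the same vector at $\mathsf p_y^+$ and $\mathsf p_y^-$. For an arbitrary $w\in B$, write $E^\pi Q_w=v_i+\eta F$ on layer $i$. Define $w'$ by
$$v_0'=\frac{v_0+v_1}2+\eta(PF)(\mathsf o),\qquad v_1'=v_2,\qquad v_2'=v_0+\eta F(\mathsf o),$$
$$w'_{u,\pm}=\frac p\lambda F(\mathsf r_u),\qquad w'_\pm=\frac pM\sum_yF(\mathsf p_y^+),\qquad w'_*=w'_y=0 .$$
Every vector $\psi$ in layers 0 and 2 is orthogonal to $w'$. Comparing with the transitions shows that $Q_{w'}=PE^\pi Q_w$ at all states and actions.

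The map $v\mapsto((v_0+v_1)/2,v_2,v_0)$ does not increase $8v_0^2+4v_1^2+4v_2^2$, which is the squared norm of the $f$-coordinates. We also have $|F(\mathsf r_u)|/\lambda\le\Gamma|z_u|+D^{-1/2}$, and $|F|\le\sqrt2$ at all other states. Hence $\|w'\|\le1+C'(\eta+p\Gamma)$ with an absolute constant $C'$. For small $p,\eta,\theta_0$ we obtain $\|\theta+\gamma w'\|\le1$.

*A5.* Let $\|w\|=1$ and $n=\|Q_w\|_\mu\le1$. The states $\mathsf o$, $\mathsf s^0$ and $\mathsf n$ have masses bounded below, so $|v_i|\le Cn$. It follows that the function $\langle w,\psi\rangle$ formed with the default vectors has $L^2(\nu)$ norm at most $Cn$. In particular,
$$\|z\|\le C\min(1,D^{b/2}n),\qquad|w_\pm|\le C\min(1,n/\sqrt q),\qquad\Big(\sum_yw_y^2\Big)^{1/2}\le\frac{Cn\sqrt M}{\lambda_0\sqrt q}.$$
We bound the contribution of each kind of further vector to $\|\rho_\cdot(w)\|_\nu$.

- At $\mathsf o$, we have $q^{\alpha/2}|w_+-w_-|\le Cn^\alpha$.
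- At the readers, $\sum_u\nu(\mathsf r_u)\lambda^2\Gamma^2z_u^2\le CD^{-b}\|z\|^2\le Cn^2$.
- Also at the readers, $\lambda\lambda_1|\langle w,\ell_{S,u}\rangle|\le Cn+\lambda|w_*|/\sqrt D$. The last term is the magnitude of the default contribution there.
- The vector $\lambda_0e_y$ contributes as much at $\mathsf p_y^-$ as it does by default at $\mathsf p_y^+$.
- By (7) and (6), the vectors $\bar\xi_S$ contribute at most $C\sqrt{qm\log M/D}\,\|z\|\le CD^{-\alpha b/2}\|z\|\le Cn^\alpha$.

Adding these bounds proves A5. ∎

### D.4 The iterates

Let $\hat S$ be the set of labels $y$ for which $\mathsf p_y^+$ occurs among $X_1,\dots,X_N$. Let $\hat p_{u,\pm}$ be the fraction of logged visits to $\mathsf c_u^\pm$ that are followed by $\mathsf r_u$, with value $0$ if there is no visit. Put $\Delta_u=\hat p_{u,+}-\hat p_{u,-}$.

Successive passages through layers 1 and 2 are independent and identically distributed. Their number is independent of their contents, and equals $(1/4+o(1))N$ in probability. The following therefore hold with probability tending to one.

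- **(E1)** All logged features are defaults. The states $\mathsf o,\mathsf s^0,\mathsf s^\pm,\mathsf n$ and at least one reader are visited. No cell is visited more than $\log N$ times.
- **(E2)** We have $\hat S\in\mathcal S$, and no label $y$ occurs twice among the probes in $X_1,\dots,X_{N+1}$.
- **(E3)** At least a fraction $p/2$ of the visits to $\mathsf s^+$ are followed by a probe with label in $\hat S$.

These use $qN\to\infty$, $D\to\infty$, $M\ge N^3$, and the fact that each cell has a binomial visit count with mean at most one.

Put $\bar z=\theta_0/\sqrt D$ and $\iota=\lambda_1\theta_0/M$.

**Lemma D.3.** *On (E1) and (E2), every iterate of Greedy FQI has norm at most $1/2$. Moreover, $z^{(1)}=0$, and for $k\ge1$,*
$$z_u^{(k+1)}=\gamma\Delta_u\max\Big\{-\bar z,\ \Gamma z_u^{(k)}-\iota\,\mathbb I_{\{\xi_{\hat S,u}=-1\}}\Big\}. \tag{9}$$

*Proof.* We compute the unconstrained minimum-norm solutions and check that their norms are at most $1/2$. They then also solve (1). The regression separates over the three layers. Write $EQ_k=v_i+\eta F$ on layer $i$, and use primes for the next iterate.

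In layer 2 the targets are $r(X_t,A_t)+\gamma EQ_k(\mathsf o)$, and they can be fitted exactly. The visits to $\mathsf n$, to a reader and to the probes give
$$v_2'=\gamma EQ_k(\mathsf o),\qquad w_*'=\theta_0,\qquad w_y'=\frac{\theta_0}M\,\mathbb I_{\{y\in\hat S\}} .$$
Thus every iterate with $k\ge1$ satisfies
$$\langle w_k,\ell_{S,u}\rangle=-\frac{\theta_0}M\Big(|S\,\triangle\,\hat S|+\mathbb I_{\{\xi_{S,u}=-1\}}\Big).$$
The maximum over $S$ is attained at $\hat S$. Hence $F(\mathsf r_u)/\lambda$ equals the maximum in (9).

In layer 1, the visits to $\mathsf s^0$ force $v_1'=\gamma v_2$, and every other state has its own coefficient. This gives
$$w_{u,\pm}'=\frac{\gamma\hat p_{u,\pm}}\lambda F(\mathsf r_u),\qquad w_+'=\gamma\operatorname*{avg}_{t:X_t=\mathsf s^+}F(X_{t+1}),\qquad w_-'=\theta_1+\gamma\operatorname*{avg}_{t:X_t=\mathsf s^-}F(X_{t+1}). \tag{10}$$
The first formula implies $z^{(1)}=0$ and (9).

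By induction in (9), $z_u\in[-\gamma\bar z,0]$ when $\Delta_u\ge0$, and $z_u\in[-\Gamma\bar z,\gamma\bar z]$ when $\Delta_u<0$. Therefore $|w_{u,\pm}|\le\Gamma\bar z$ and $\|z\|\le\Gamma\theta_0$. It follows that $0\le F\le\Gamma\theta_0$ at the probes, so $|w_\pm|\le2\Gamma\theta_0$ and $|F|\le4\Gamma\theta_0$ everywhere.

Finally, $v_0'$ is $\gamma$ times an average of values of $EQ_k$. Hence $\max_i|v_i'|\le\gamma\max_i|v_i|+4\Gamma\theta_0$. All iterates thus have norm at most an absolute constant times $\Gamma\theta_0/(1-\gamma)$. This is at most $1/2$ for small $\theta_0$. ∎

The next lemma shows that overlap with the correct codeword is enough to cause a wrong decision.

**Lemma D.4.** *With probability tending to one over the code and the data, the following holds for all $k\ge1$. If $\langle z^{(k)},\xi_{\hat S}\rangle\ge\varsigma\sqrt D$, then $\mathcal L_{k+1}\ge cq^{\alpha/2}$.*

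*Proof.* The states and actions of the trajectory are independent of the code. Condition on them, assuming (E1)–(E3), and on $\xi_{\hat S}$. By (9), $z_u^{(k)}$ depends on $u$ only through $(\Delta_u,\xi_{\hat S,u})$. By (E1), this pair takes at most $J=2(1+\log N)^4$ values. All the vectors $z^{(k)}$ therefore lie in one subspace of dimension at most $J$, which is independent of the other codewords.

Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of this subspace, and take a union bound over $S$. With probability tending to one,
$$\sup_k\max_{S\ne\hat S}\frac{|\langle z^{(k)},\xi_S\rangle|}{\sqrt D}\le C\sqrt{\frac{J+m\log M}D}=o(1).$$

By (E2), a probe that follows $\mathsf s^-$ has its label outside $\hat S$. Thus $F=o(1)$ there, and (10) gives $w_-'\le\theta_1+o(1)$. A probe with label in $\hat S$ has $F\ge\varsigma$, and all successors of $\mathsf s^+$ have $F\ge0$. By (E3) and (10), $w_+'\ge\gamma p\varsigma/2=2\theta_1$. Now apply (8). ∎

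### D.5 Proof of Theorem 4.3, part 2

Here $\bar N=N$. Let
$$\mathcal G=\{u:\Delta_u=1,\ \xi_{\hat S,u}=-1\},\qquad\mathcal B=\{u:\Delta_u<0\}.$$
For any two indices $u$, the visit counts of the four cells involved are asymptotically independent Poisson variables. Their means are $1/8$ for $\mathsf c_u^+$ and $1/80$ for $\mathsf c_u^-$.

An index lies in $\mathcal G$ if $\mathsf c_u^+$ is visited once, that visit is followed by $\mathsf r_u$, the cell $\mathsf c_u^-$ is not visited, and $\xi_{\hat S,u}=-1$. This event has limiting probability $(p/16)e^{-11/80}>p/20$. Membership in $\mathcal B$ requires a transition from $\mathsf c_u^-$ to $\mathsf r_u$, which has limiting probability at most $p/80$. By Chebyshev's inequality, with probability tending to one,
$$|\mathcal G|-|\mathcal B|\ge pD/30 .$$

For $u\in\mathcal G$ and $k\ge2$, induction in (9) gives
$$-z_u^{(k)}\ge\gamma\min\{\bar z,(\gamma\Gamma)^{k-2}\iota\}.$$
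We have $\bar z/\iota\le N^{7+2b}$. By the choice of $\Gamma$, it follows that $z_u^{(k)}=-\gamma\bar z$ for all $k\ge c_0\log N-1$, once $N$ is large.

Indices with $\xi_{\hat S,u}=1$ have $z_u^{(k)}=0$. The other indices have $z_u^{(k)}\le0$ outside $\mathcal B$, and $z_u^{(k)}\le\gamma\bar z$ on $\mathcal B$. For all these $k$, therefore,
$$\langle z^{(k)},\xi_{\hat S}\rangle\ge\gamma\bar z\,(|\mathcal G|-|\mathcal B|)\ge\varsigma\sqrt D .$$
Lemma D.4 gives $\mathcal L_K\ge cq^{\alpha/2}$ for every $K\ge c_0\log N$.

This conclusion and (7) hold jointly with probability tending to one. By Fubini's theorem, some fixed code satisfies (7) and gives the conclusion with probability at least $1/2$ over the data. By Lemma D.2, the resulting problem satisfies the assumptions. ∎

### D.6 Proof of Proposition 3.1

Use the second choice of parameters in Section D.2, for which $D\ge N^2$. At every iteration, add to the minimum-norm solution the vector
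$$\bar z\sum_u\xi_{\hat S,u}\,e_{u,+},$$
where the sum runs over the indices $u$ for which neither cell was visited.

On (E1), this vector is orthogonal to all logged features, and its norm is at most $\theta_0$. The readers of unvisited cells are never logged successors, so (9) remains valid for the visited indices. The bound $|z_u|\le\Gamma\bar z$ and the norm estimates of Lemma D.3 continue to hold. The modified iterates are therefore exact minimizers in (1). The proof of Lemma D.4 also applies, with one more dimension in the subspace.

At most $N$ indices are visited. For every $k\ge1$ and large $N$,
$$\langle z^{(k)},\xi_{\hat S}\rangle\ge\bar z\,\big(D-(1+\Gamma)N\big)\ge\varsigma\sqrt D .$$
Since $q=1/8$, Lemma D.4 gives $\mathcal L_K\ge c$ for every $K\ge2$. We fix the code as in Section D.5. ∎
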